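# Admissible minimax estimation of an exponential location parameter under ordered scale parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $k$ exponential populations with unknown locations $\mu_i$ and unknown scales $\sigma_1\le\dots\le\sigma_k$. For $k=2$, Patra, Petropoulos, Bajpai and Garg found Stein type and generalized Bayes estimators that dominate the best affine equivariant estimator (BAEE) of $\mu_i$. We show that, under squared error loss, every equivariant estimator of $\mu_1$ with finite risk is itself inadmissible. For all $k\ge1$ and all sample sizes at least two, we then give an explicit generalized Bayes minimax estimator of $\mu_1$. It dominates the BAEE and is admissible among the estimators that do not depend on the origins of the other samples. After a change confined to the event that another sample minimum exceeds an arbitrary preassigned level, it is admissible among all estimators and remains minimax. Under bowl-shaped losses, we extend the earlier dominance theorems to every component and every $k$.

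*MSC2020:* 62C15, 62C20, 62F10, 62F30

## 1 Introduction

In life testing, the location of an exponential law is a guaranteed lifetime, and the failure rates of competing products can often be ranked in advance. Such a ranking is known to make the usual estimator of the guaranteed lifetime inadmissible. This paper looks for a replacement that cannot be improved in its turn.

For $i=1,\dots,k$, let $X_{i1},\dots,X_{in_i}$, $n_i\ge2$, be independent samples from the densities $\sigma_i^{-1}e^{-(x-\mu_i)/\sigma_i}$, $x>\mu_i$. The parameter $\theta$ ranges over $\mu_i\in\mathbb R$ and $0<\sigma_1\le\dots\le\sigma_k$. The statistics
$$X_{i(1)}=\min_jX_{ij},\qquad T_i=\sum_j(X_{ij}-X_{i(1)})$$
are jointly sufficient and mutually independent. The variable $U_i=(X_{i(1)}-\mu_i)/\sigma_i$ is exponential with mean $1/n_i$, and $V_i=T_i/\sigma_i\sim Gamma(n_i-1,1)$. An estimator $\delta$ of $\mu_i$ has risk $\mathcal R(\theta,\delta)=E_\theta L((\delta-\mu_i)/\sigma_i)$, where:

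- **(C1)** $L$ is continuously differentiable, strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$.
- **(C2)** The integrals involving $L$ converge absolutely and may be differentiated under the integral sign, and $E[V_iL'(U_i-cV_i)]=0$ has a root $c=c_{0i}$.

The BAEE is $\delta_{0i}=X_{i(1)}-c_{0i}T_i$. For squared error, $c_{0i}=n_i^{-2}$.

Vijayasree, Misra and Singh [16] improved on the BAEE by truncation under quadratic loss. For $k=2$ and bowl-shaped loss, Patra, Petropoulos, Bajpai and Garg [13] obtained Stein type improvements (their Theorems 2.2 and 3.2). Using the method of Kubokawa [9], they also obtained a class of improvements whose boundary is a generalized Bayes rule of Brewster–Zidek [4] type (their Theorem 2.7). Bajpai, Patra and Kayal [1] later treated several populations under linex loss. Kubokawa and Saleh [10] applied the method of [9] to ordered parameters, and Iliopoulos [8] applied it to the middle one of three.

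Much less is known about admissible improvements. For one population, Brewster [3] gave a smooth improved estimator of the scale. Rukhin and Strawderman [15] showed that the BAEE of the quantile $\mu+b\sigma$ is inadmissible for $0\le b<1/n$ and for $b>1+1/n$. Rukhin [14] proved its admissibility in between. For $b>1+1/n$, he also found a minimax rule that is admissible among scale equivariant rules. For the location itself ($b=0$) we know of no earlier explicit admissible minimax estimator, even for one population. On the difficulty that an unknown scale creates in admissibility proofs, see Maruyama and Strawderman [12].

Our main result is such an estimator of $\mu_1$, given in (2.1). It keeps the prior that [13] places on the scales, and replaces the flat prior on $\mu_1$ by a binomial mixture of gamma laws. Dominance follows from an exact risk identity and a convexity argument, once a single constant is suitably chosen.

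Section 2 treats $\mu_1$ under squared error loss; its main results are Theorems 2.5, 2.6 and 2.8. Section 3 treats an arbitrary $\mu_i$ and bowl-shaped losses. Section 4 covers censored samples and records.

## 2 Improved estimation of $\mu_1$

In this section $L(t)=t^2$. Write $n=n_1$, $\sigma=\sigma_1$, $T=T_1$ and
$$X=nX_{1(1)},\quad \mu=n\mu_1,\quad S=X+T,\quad R=S-\mu,\quad Y=\sum_{j\ge2}T_j,\quad Z=S+Y,$$
$$q=\sum_{j\ge2}(n_j-1),\qquad N=n+q+2.$$
We estimate $\mu$; division by $n$ gives an estimator of $\mu_1$. The BAEE is $\delta_0=X-T/n$, with constant risk $\mathcal R_0$.

Put $\mathbf x=(X,T_1,\dots,T_k)$ and $\|\mathbf x\|=|X|+T+Y$. Let $\mathcal D$ be the class of all measurable functions of $\mathbf x$. After reduction by sufficiency, these are the estimators unaffected by translations of samples $2,\dots,k$. No equivariance in the first sample is imposed, and for $k=1$ there is no restriction at all. The letter $K$ denotes positive constants that depend only on the sample sizes.

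### 2.1 Improvement over the equivariant estimators of $\mu_1$

Let $W=(T_2/T,\dots,T_k/T)$. The estimators in Theorems 2.2 and 2.7 of [13], including the generalized Bayes rule, have the form $X-T\phi(W)$.

**Theorem 2.1.** *Every estimator $X-T\phi(W)$ with finite risk is dominated by a member of $\mathcal D$.*

**Proof.** All estimators in this proof are scale equivariant, so take $\sigma=1$. Put $U=X-\mu$ and $d=n+q$. Given $W=w$, the variable $T$ is gamma with shape $d-1$ and rate
$$\kappa=1+\sum w_j/\sigma_j\in\Big[1,\,1+\sum w_j\Big].$$
The conditional risk of $X-tT$ is a quadratic minimized at $t=\kappa/d$. Hence $\max(\phi,1/d)$ is an improvement unless $\phi\ge1/d$ a.e., which we now assume.

Let $g=T^2/(T+|S|)$ and $\Psi(\mu,\kappa)=(1+|\mu|)E_\kappa[g(T/d-U)]$. Since $\mu=S-T-U$,
$$(1+|\mu|)g\le T(1+U)+T^2,$$
and the left side tends to $T^2$ as $|\mu|\to\infty$. So $\Psi$ extends continuously to $[-\infty,\infty]\times[1,2]$, and $(1+|\mu|)E_\kappa g^2$ is bounded for $1\le\kappa\le2$.

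We have $\Psi(\pm\infty,1)=E_1T^2/d>0$. For $\kappa=1$ and finite $\mu$, the ratio $T/R\sim Beta(d-1,1)$ is independent of $R$, which gives $E[T(T/d-U)\mid R]=0$. For fixed $R$, the quantity $T(T/d-U)$ changes sign once as $T$ grows, from negative to positive. Also $T/(T+|S|)$ is strictly increasing in $T$ when $S\ne0$. Hence $\Psi(\mu,1)>0$.

By compactness, $\Psi$ has a positive lower bound on $\kappa\le1+w_0$ for some $w_0\in(0,1)$. Add $\varepsilon g$ to the estimator on the event $\{\sum W_j\le w_0\}$. On that event the conditional risk changes by at most
$$\varepsilon^2E_\kappa g^2-2\varepsilon\Psi(\mu,\kappa)/(1+|\mu|).$$
For small $\varepsilon$ this is negative for all $\mu$ and all $\kappa\le 1+w_0$. ∎

### 2.2 A class of generalized Bayes estimators for $\mu_1$

Fix $a>0$. For $\lambda>0$ put $b=S+a/\lambda$ and $\nu(d\lambda)=\lambda^{N-1}e^{-\lambda Z}d\lambda$. Define
$$B=\int_{b>T}d\nu,\qquad C=\int_{b>T}(b-T)\,d\nu,\qquad F=\int_{b>T}(b^{n+1}-T^{n+1})\,d\nu .$$
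The range of integration is $(0,a/|X|)$ if $X<0$. If $X\ge0$ it is $(0,\infty)$, and then $Z>0$. Each integrand is a polynomial in $\lambda$ times $e^{-\lambda Z}$, so $B,C,F$ are finite, positive and elementary. Our estimator is
$$\delta_a=X-(1-h)\frac Tn,\qquad h=\frac{(n+1)T^nC}{F}. \tag{2.1}$$
It is scale equivariant, and $0<h<1$ by the strict convexity of $b^{n+1}$.

Let $\Pi$ be the following prior. Set $\sigma_2=\dots=\sigma_k=\tau$, where $\tau$ is only a hyperparameter if $k=1$. Give $(\sigma,\tau)$ the measure $d\sigma\,d\tau/(\sigma\tau)$ on $\sigma<\tau$. Given $(\sigma,\tau)$, let
$$\mu=\tau(\Gamma-a),\qquad \Gamma\mid M\sim Gamma(M+1,1),\qquad M\sim Bin(n+1,\,1-\sigma/\tau).$$
We write $E^{\mathbf x}$ for posterior expectation under the loss-weighted prior $\sigma^{-2}\Pi$.

**Lemma 2.2.** *We have $\delta_a=E^{\mathbf x}\mu$, so $\delta_a$ is generalized Bayes in $\mathcal D$. Moreover $E^{\mathbf x}R^2\le3T^2$.*

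**Proof.** Put $\lambda=1/\tau$, $\gamma=1/\sigma-\lambda$ and $\xi=\mu+a\tau$, so that $R+\xi=b$. The prior on the scales is $\sigma\,d\gamma\,d\lambda/\lambda$. The conditional density of $\xi>0$ is
$$\sigma^{n+1}\lambda^{n+2}e^{-\lambda\xi}\sum_{j=0}^{n+1}\binom{n+1}{j}\frac{(\gamma\xi)^j}{j!}.$$
The likelihood times $\sigma^{-2}$ is proportional to $\sigma^{-n-2}\lambda^qe^{-(\lambda+\gamma)R-\lambda Y}\mathbf 1\{R>T\}$. In the product of these three factors the powers of $\sigma$ cancel. Integration over $\gamma>0$ leaves
$$e^{-a}R^{-n-2}b^{n+1}\,\mathbf 1\{T<R<b\}\,dR\,\nu(d\lambda).$$
Therefore
$$E^{\mathbf x}R=\frac{(F-T^nC)/(nT^n)}{F/((n+1)T^{n+1})}=T+(1-h)\frac Tn,$$
and $E^{\mathbf x}\mu=S-E^{\mathbf x}R=\delta_a$. The posterior density of $R$ on $(T,\infty)$ is $R^{-n-2}$ times a nonincreasing function. Hence $E^{\mathbf x}R^2\le\frac{n+1}{n-1}T^2\le3T^2$. ∎

### 2.3 Improvement over the BAEE of $\mu_1$

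Define the positive weight and measure
$$\omega=\frac{(n+1)T^{n+2}(1-h)}{n^2F},\qquad \rho_a(d\mathbf x)=\omega\prod_{j=1}^kT_j^{n_j-2}\,d\mathbf x .$$

**Lemma 2.3.** *For every $\theta$,*
$$\mathcal R(\theta,\delta_a)-\mathcal R_0=-\frac1{\sigma^2}E_\theta\Big[\omega\int_{b>T}\Big(\mu+\frac a\lambda\Big)d\nu\Big], \tag{2.2}$$
*and the multiple integral converges absolutely.*

**Proof.** Condition on $S,T_2,\dots,T_k$. This fixes $R$, $\nu$ and the function $b$, and $T$ has density proportional to $T^{n-2}$ on $(0,R)$. The difference of squared errors is
$$\Delta=(\delta_a-\mu)^2-(\delta_0-\mu)^2=\frac{Th}{n}\Big(\frac{Th}n+2(R-T)-\frac{2T}n\Big).$$
Differentiation in $T$ gives $C'=-B$ and $F'=-(n+1)T^nB$. Hence
$$(T^{-n}h)'=-n^2T^{-n-2}\omega B,\qquad\text{and also}\qquad \omega C=T^2h(1-h)/n^2 .$$
These two relations give
$$T^{n-2}\big\{\Delta-\omega[(R-T)B-C]\big\}=\frac{d}{dT}\,\frac{(R-T)T^nh}{n^2}.$$
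The function being differentiated vanishes at $T=0$ and at $T=R$, so the expression in braces has conditional mean zero. Both $\Delta$ and $\omega C$ are integrable, and therefore so is the nonnegative term $\omega(R-T)B$. Finally,
$$(R-T)B-C=\int_{b>T}(R-b)\,d\nu,\qquad R-b=-\mu-a/\lambda .$$
Absolute convergence follows from $|R-b|\le(R-T)+(b-T)$. ∎

We shall take $a$ to be a zero of
$$\beta(a)=\int_0^1(1-v)^2v^{N-2}\int_{X>-a}Ze^{-(1+v)Z}\,\rho_a(d\mathbf x)\,dv . \tag{2.3}$$
This function depends only on the sample sizes.

**Lemma 2.4.** *The function $\beta$ is finite and continuous. It is positive for small $a$ and negative for large $a$. In particular, it has a zero.*

**Proof.** If $\lambda\le\min(a,1)/(3\|\mathbf x\|)$, then $b-T\ge\|\mathbf x\|$ and $\lambda Z\le1$. Restricting the integral $F$ to these $\lambda$ gives
$$\omega\le K\min(a,1)^{-N}\|\mathbf x\|^{N+1}. \tag{2.4}$$
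On $\{X>-a\}$ we have $\|\mathbf x\|\le Z+2a$. Finiteness and continuity follow by dominated convergence. Write $\beta=\beta_+-\beta_-$ for the contributions of $Z>0$ and $Z<0$.

Let $a\to0$. Only $\|\mathbf x\|\le2a$ contributes to $\beta_-$, so $\beta_-\to0$ by (2.4). For $X>0$,
$$F\to(S^{n+1}-T^{n+1})\,\nu(0,\infty),\qquad h\to\frac{(n+1)T^nX}{S^{n+1}-T^{n+1}}<1 .$$
Thus $\omega$ has a positive limit there, and $\liminf\beta_+>0$ by Fatou's lemma.

Let $a\to\infty$. By (2.4) and $\|\mathbf x\|\le Z+2a$, the part $\beta_+$ grows at most polynomially. Consider the box on which $X+a$ and all the $T_j$ lie in $[1,2]$. There $Z=-a+O(1)$, and $b-T\ge1$ for $\lambda\le1$. So
$$(1-h)F\ge\int_{b>T}(b-T)^{n+1}d\nu\ge\nu(1-1/a,\,1)\ge e^a/(Ka).$$
For large $a$, the range $b>T$ satisfies $\lambda\le2$, $\lambda b\le a$ and $-\lambda Z\le a$. So $F\le Ka^{n+1}e^a$, and $\omega\ge a^{-2n-3}e^{-a}/K$ on the box. Integrating over the box and over $v\ge1/2$ gives $\beta_-\ge a^{-2n-3}e^{a/2}/K$, which eventually exceeds $\beta_+$. ∎

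**Theorem 2.5.** *Let $\beta(a)=0$. Then $\mathcal R(\theta,\delta_a)\le\mathcal R_0$ for all $\theta$. Equality holds if and only if $\sigma_1=\dots=\sigma_k=-\mu/a$.*

**Proof.** For $\mu\ge0$ the right side of (2.2) is negative. For $\mu<0$, scale equivariance lets us take $\mu=-a$. Put $Q=S/\sigma+\sum_{j\ge2}T_j/\sigma_j$. By (2.2), the gain $\mathcal R_0-\mathcal R(\theta,\delta_a)$ is a positive multiple of
$$G=\int_0^\infty(1-\lambda)\lambda^{N-2}\int_{X>-a,\ \lambda X>-a}e^{-\lambda Z-Q}\,\rho_a(d\mathbf x)\,d\lambda .$$
The weight $\omega$ is homogeneous of degree $N+1$ in $\mathbf x$, so the measure $\rho_a$ is homogeneous of degree $2N-1$. For $\lambda<1$ put $\lambda=v$. For $\lambda>1$ put $\lambda=1/v$ and replace $\mathbf x$ by $v\mathbf x$. Both regions become $\{X>-a\}$, and
$$G=\int_0^1(1-v)v^{N-2}\int_{X>-a}\big(e^{-vZ-Q}-e^{-Z-vQ}\big)\rho_a(d\mathbf x)\,dv .$$
With $u=Z-Q$, the bracket equals $e^{-(1+v)Z}(e^u-e^{vu})$. Now
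$$e^u-e^{vu}=\int_v^1ue^{tu}\,dt\ge(1-v)u,$$
strictly unless $u=0$. The order restriction gives
$$u=\Big(1-\frac1\sigma\Big)Z+\sum_{j\ge2}\Big(\frac1\sigma-\frac1{\sigma_j}\Big)T_j\ge\Big(1-\frac1\sigma\Big)Z .$$
Hence $G\ge(1-1/\sigma)\beta(a)=0$. Equality holds exactly when $u=0$ a.e., that is, when every $\sigma_j$ equals $1$. ∎

### 2.4 Admissibility and minimaxity

The next proof uses Blyth's method [2], with logarithmic cutoffs as in Brown and Hwang [5] and a covariance bound of the kind used by Eaton [6].

**Theorem 2.6.** *Let $a>0$. If $\delta\in\mathcal D$ and $\mathcal R(\theta,\delta)\le\mathcal R(\theta,\delta_a)$ for all $\theta$, then $\delta=\delta_a$ a.e. Thus $\delta_a$ is admissible in $\mathcal D$, and for $k=1$ it is admissible among all estimators.*

**Proof.** Put $y=(\log\sigma,\log\tau)$ and, for $l\ge3$,
$$\chi_l(y)=\Big(1-\frac{\log(1+|y|)}{\log l}\Big)_+ .$$
The measure $\chi_l^2\Pi$ is finite. The risk of $\delta_a$ is bounded because $0<h<1$. Let $\varepsilon_l$ be the excess of $\int\mathcal R(\theta,\delta_a)\chi_l^2\,d\Pi$ over the infimum of this integral over $\mathcal D$. We show that $\varepsilon_l\to0$.

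Write $\chi=\chi_l(y)$, $\hat\chi=\chi_l(\log T,\log|S|)$ and $f=\mu-\delta_a$. Completing the square shows that $\varepsilon_l$ is the integral of $(E^{\mathbf x}f\chi^2)^2/E^{\mathbf x}\chi^2$, with $0/0=0$, against the marginal measure of $\mathbf x$ under $\sigma^{-2}\Pi$. By Lemma 2.2, $E^{\mathbf x}f=0$ and $E^{\mathbf x}f^2\le3T^2$. Also $|f|\le R$, since $f=E^{\mathbf x}R-R$, $0<E^{\mathbf x}R\le3T/2$ and $T<R$.

Now $E^{\mathbf x}f\chi^2=E^{\mathbf x}[f(\chi-E^{\mathbf x}\chi)(\chi+E^{\mathbf x}\chi)]$. The Cauchy–Schwarz inequality gives
$$\begin{aligned}\frac{(E^{\mathbf x}f\chi^2)^2}{E^{\mathbf x}\chi^2}&\le4E^{\mathbf x}[f^2(\chi-E^{\mathbf x}\chi)^2]\\&\le8E^{\mathbf x}[f^2(\chi-\hat\chi)^2]+8E^{\mathbf x}f^2\;E^{\mathbf x}(\chi-\hat\chi)^2\le32E^{\mathbf x}[R^2(\chi-\hat\chi)^2].\end{aligned}$$
With $\zeta=(\log(T/\sigma),\log(|S|/\tau))$ we obtain
$$\varepsilon_l\le32\int_{\sigma<\tau}E\big[(R/\sigma)^2\{\chi_l(y+\zeta)-\chi_l(y)\}^2\,\big|\,\sigma,\tau\big]\,dy .$$

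Given $(\sigma,\tau)$, the variables $R/\sigma$ and $T/\sigma$ have fixed gamma laws. In $S/\tau=\Gamma-a+R/\tau$, the variable $\Gamma$ is independent of $R$ and has density at most $1$. So $S/\tau$ has density at most $1$, and its moments are bounded uniformly in $\sigma<\tau$. Consequently $E[(R/\sigma)^2(1+|\zeta|)^4\mid\sigma,\tau]$ is uniformly bounded.

Since $1+|y|\le(1+|y+\zeta|)(1+|\zeta|)$,
$$|\chi_l(y+\zeta)-\chi_l(y)|\le\frac{|\zeta|(1+|\zeta|)}{(1+|y|)\log l}.$$
For $|y|>2l$ the difference vanishes unless $|\zeta|>|y|/2$, so its square is at most $(2|\zeta|/|y|)^4$. Integrating the first bound over $|y|\le2l$ and the second over $|y|>2l$ gives $\varepsilon_l=O(1/\log l)$.

Let $\delta$ be as in the statement. Comparing $\delta_a$ with $(\delta+\delta_a)/2$ gives
$$\frac14\int\sigma^{-2}E_\theta(\delta-\delta_a)^2\,\chi_l^2\,d\Pi\le\varepsilon_l .$$
Now $\chi_l\uparrow1$, and the marginal density of $\mathbf x$ is positive because $F>0$. Hence $\delta=\delta_a$ a.e. ∎

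For general results on the minimaxity of a BAEE under restrictions, see [11]. Here a direct argument is short.

**Corollary 2.7.** *The minimax risk over all estimators is $\mathcal R_0$. Hence $\delta_a$ is minimax when $\beta(a)=0$.*

**Proof.** First let $k=1$. Draw $\mu$ from its conditional prior, take $\tau=1$ and let $\sigma\to0$. Then $T\to0$ in probability, while $S$ is tight and has density at most $1$. For $S$ in a compact subset of $\mathbb R\setminus\{0\}$ and small $T$, the ratio $C/F$ is bounded. So $h\to0$ in probability, and $(\delta_a-\delta_0)/\sigma\to0$ in mean square. Thus the average risk of $\delta_a$ given $(\sigma,\tau)$, which depends only on $\sigma/\tau$, tends to $\mathcal R_0$ as $\sigma/\tau\to0$.

The total mass of $\chi_l^2\Pi$ is at least of order $l^2/\log^2l$. Each set $\{\sigma/\tau\ge\eta\}$, $\eta>0$, has mass $O(l)$. Since $\varepsilon_l\to0$, the Bayes risks of the normalized priors tend to $\mathcal R_0$.

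For $k\ge2$, extend these priors by fixing $\mu_j=0$ and $\sigma_j=e^l$ for $j\ge2$. This respects the order and leaves the Bayes risks unchanged. ∎

We now allow competitors that use the other minima, as in Theorem 2.4 of [13]. The argument is a stepwise one, in the spirit of Hsuan [7].

**Theorem 2.8.** *Let $\beta(a)=0$ and $x_0\in\mathbb R$. There is an estimator $\tilde\delta$ such that*

1. *$\tilde\delta=\delta_a$ whenever $X_{j(1)}\le x_0$ for all $j\ge2$;*
2. *$\mathcal R(\theta,\tilde\delta)\le\mathcal R(\theta,\delta_a)$ for all $\theta$, so $\tilde\delta$ is minimax and dominates the BAEE;*
3. *$\tilde\delta$ is admissible among all estimators.*

**Proof.** By convexity of the loss, only nonrandomized functions of the sufficient statistic need be considered. For $J\subseteq\{2,\dots,k\}$, let $\mathcal E_J$ be the experiment that observes $\mathbf x$ and $(X_{j(1)})_{j\in J}$, with the added restriction $\mu_j\ge x_0$ for $j\in J$. We first find an estimator $\delta_J$ in $\mathcal E_J$ whose risk is at most that of $\delta_a$, and such that
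$$\text{any estimator in }\mathcal E_J\text{ with risk nowhere above that of }\delta_J\text{ equals }\delta_J\text{ a.e.} \tag{2.5}$$

For $J=\emptyset$, take $\delta_J=\delta_a$ and use Theorem 2.6. Otherwise choose a probability prior with positive density on the parameter set of $\mathcal E_J$, under which $\sigma^{-2}$ is integrable. Let $r$ be its Bayes risk. Let $m$ be the $\sigma^{-2}$-weighted marginal measure, which is equivalent to Lebesgue measure on the sample space. Minimize $r$ over the convex set of estimators with risk at most that of $\delta_a$. The identity
$$\tfrac12r(\delta)+\tfrac12r(\delta')-r\big(\tfrac12(\delta+\delta')\big)=\tfrac14\int(\delta-\delta')^2dm$$
shows that a minimizing sequence is Cauchy for the $L^2(m)$ distance. A subsequence converges a.e., and by Fatou's lemma its limit $\delta_J$ lies in the set and minimizes $r$. The same identity makes the minimizer unique, which gives (2.5).

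Let $A_J$ be the event $\{j\ge2:X_{j(1)}>x_0\}=J$, and put $\tilde\delta=\delta_J$ on $A_J$. Then statement 1 holds. By lack of memory, given $A_J$ the arguments of $\delta_J$ follow $\mathcal E_J$ with $\mu_j$ replaced by $\max(\mu_j,x_0)$. The risk of $\delta_a$ does not involve these locations, so statement 2 follows.

Suppose $\delta$ has risk nowhere above that of $\tilde\delta$. We show by downward induction on $J$ that $\delta=\tilde\delta$ a.e. on $A_J$. Assume this for all $J'\supsetneq J$, and take $\mu_j\ge x_0$ for $j\in J$. Only the events $A_{J'}$ with $J'\supseteq J$ have positive probability. Hence
$$E_\theta[(\delta-\mu)^2;A_J]\le E_\theta[(\delta_J-\mu)^2;A_J].$$
For each $j\ge2$ outside $J$, integrate this over $\mu_j<x_0$ with density $e^{\mu_j-x_0}$. On $(-\infty,x_0]$ the mixed density of $X_{j(1)}$ is $\frac{n_j}{n_j+\sigma_j}e^{x-x_0}$. So, given $A_J$, these minima are independent of the other observations and have a law free of $\theta$.

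Thus $\delta$ acts as a randomized estimator in $\mathcal E_J$ with risk at most that of $\delta_J$. By Jensen's inequality and (2.5), its average over the randomization is $\delta_J$. Its variance over the randomization must then vanish. So $\delta=\delta_J$ a.e. on $A_J$, and statement 3 follows. ∎

**Remark 2.1.** No estimator in Theorem 2.1 has such a completion with finite risk. The event $A_\emptyset$ is independent of $\mathbf x$, so the improvement in Theorem 2.1 can be applied on $A_\emptyset$ alone.

## 3 Improved estimation of $\mu_i$

### 3.1 A class of improved estimators for $\mu_i$

Let $L$ satisfy (C1) and (C2), and fix any $i$. Write $V=V_i$, $c=c_{0i}$ and
$$Y_+=\sum_{j>i}T_j,\quad Y_-=\sum_{j<i}T_j,\quad W_\pm=Y_\pm/T_i,\quad q_+=\sum_{j>i}(n_j-1),\quad q_-=\sum_{j<i}(n_j-1).$$
Let $H_+$ be the distribution function of $Gamma(q_+,1)$, and let $H_-$ be the survival function of $Gamma(q_-,1)$. If $q_\pm=0$, set $H_\pm\equiv1$ and drop the argument $W_\pm$. The logarithm of a gamma variable has a log-concave density, and hence log-concave distribution and survival functions. Therefore
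$$H_\pm(s'v)/H_\pm(sv)\ \text{ is nonincreasing in }v\text{ whenever }s<s'. \tag{3.1}$$

Put $\ell(z)=EL(U_i-z)$ and $I_t[p]=E[V\ell'(tV)p(V)]$, so that $I_c[1]=0$. We have
$$\ell'(z)=-n_ie^{-n_iz}\int_{-z}^\infty L'(s)e^{-n_is}ds .$$
The integral is positive for $z\le0$ and strictly decreasing for $z>0$. So $c>0$, and $\ell'$ changes sign exactly once, from negative to positive, at some $z_0>0$. It follows that, for $t>0$ and $p\ge0$,
$$I_t[pr]\ge r(z_0/t)\,I_t[p]\quad\text{if }r\text{ is nondecreasing,} \tag{3.2}$$
with the reverse inequality if $r$ is nonincreasing.

**Lemma 3.1.** *For $w_+\in(0,\infty]$ and $w_-\in[0,\infty)$ there is a number $\phi_B(w_+,w_-)>0$ such that $I_t[H_+(w_+\cdot)H_-(w_-\cdot)]$ has the sign of $t-\phi_B(w_+,w_-)$ for all $t>0$. The function $\phi_B$ is nondecreasing in each argument.*

**Proof.** Let $g(v)=v^{n_i-1}e^{-v}H_+(w_+v)H_-(w_-v)$. The expression is a positive multiple of
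$$\int_0^\infty\ell'(z)\frac{g(z/t)}{g(z_0/t)}\,dz .$$
By (3.1), the ratio strictly increases with $t$ for $z>z_0$. For $z<z_0$ it strictly decreases with $t$, and it tends to infinity as $t\to0$. So the integral is continuous, strictly increasing in $t$, and negative for small $t$.

At $t=c(1+w_-)$, the function $g(z/t)/(z^{n_i-1}e^{-z/c})$ is nondecreasing in $z$, because $e^xH_-(x)$ is nondecreasing. By (3.2) and $I_c[1]=0$, the integral is nonnegative there. This gives the root $\phi_B$. Its monotonicity follows from (3.1) and (3.2). ∎

**Theorem 3.2.** *Let $\phi(w_+,w_-)$ satisfy*

1. *$\phi$ is nondecreasing in each argument;*
2. *$\phi_B(w_+,0)\le\phi(w_+,w_-)\le\phi_B(\infty,w_-)$.*

*Then the risk of $X_{i(1)}-T_i\phi(W_+,W_-)$ nowhere exceeds that of $\delta_{0i}$.*

**Proof.** Take $\sigma_i=1$. The risk difference is
$$E[\ell(\phi V)-\ell(cV)]=\int_c^\infty E[V\ell'(tV);\phi>t]\,dt-\int_0^cE[V\ell'(tV);\phi<t]\,dt .$$
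Write $Y_\pm=A_\pm\Gamma_\pm$, where $\Gamma_\pm\sim Gamma(q_\pm,1)$ is the corresponding sum of the $V_j$. The factor $A_\pm$ is an average of the $\sigma_j$ with weights $V_j/\Gamma_\pm$. So it is independent of $\Gamma_\pm$, and $A_-\le1\le A_+$.

Let $t<c$ with $\{\phi<t\}$ nonempty, and put $w_t=\sup\{w:\phi_B(w,0)<t\}$. By Lemma 3.1 and continuity, $I_t[H_+(w_t\cdot)]\ge0$. Since $I_t[1]<0$, we have $0<w_t<\infty$. Up to a null set, $\{\phi<t\}=\{W_+<\psi(W_-)\}$, where $\psi$ is nonincreasing and $0\le\psi\le w_t$. Given $A_+$, $Y_-$ and $V=v$, this event has probability $H_+(s(v)v)$, where
$$s(v)=\psi(Y_-/v)/A_+$$
is nondecreasing and at most $w_t$. By (3.1) and the monotonicity of $H_+$, the ratio $H_+(s(v)v)/H_+(w_tv)$ is nondecreasing. So (3.2) gives $E[V\ell'(tV);\phi<t]\ge0$.

Let $t>c$ with $\{\phi>t\}$ nonempty, and put $w_t=\inf\{w:\phi_B(\infty,w)>t\}$. Now $I_t[H_-(w_t\cdot)]\le0$ and $0<w_t<\infty$. Up to a null set, $\{\phi>t\}=\{W_->\psi(W_+)\}$, where $\psi$ is nonincreasing and $w_t\le\psi\le\infty$. Given $A_-$, $Y_+$ and $V=v$, its probability is $H_-(s(v)v)$, where $s(v)=\psi(Y_+/v)/A_-$ is nondecreasing and at least $w_t$. The ratio $H_-(s(v)v)/H_-(w_tv)$ is nonincreasing, so $E[V\ell'(tV);\phi>t]\le0$. ∎

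**Corollary 3.3.** *For every $k$ and $i$, the estimator $\delta_{iB}=X_{i(1)}-T_i\phi_B(W_+,W_-)$ has risk nowhere above that of $\delta_{0i}$. It is generalized Bayes, based on $(X_{i(1)},T_1,\dots,T_k)$, for the prior*
$$\frac{d\mu_i\,d\tau_-\,d\sigma_i\,d\tau_+}{\tau_-\sigma_i\tau_+},\qquad\tau_-<\sigma_i<\tau_+,$$
*where $\sigma_j=\tau_-$ for $j<i$ and $\sigma_j=\tau_+$ for $j>i$. An unused $\tau_\pm$ is omitted.*

**Proof.** By Lemma 3.1, $\phi_B$ satisfies both conditions of Theorem 3.2. A posteriori, $U_i$ keeps its exponential law and is independent of $V$. The posterior density of $V$ is proportional to $v^{n_i-2}e^{-v}H_+(W_+v)H_-(W_-v)$. So the derivative of the posterior loss of $X_{i(1)}-tT_i$ has the sign of $t-\phi_B$. ∎

**Example 3.1.** Let $k=2$. For $i=1$, Theorem 3.2 contains Theorem 2.7 of [13]. It also gives the two Stein type estimators of that paper. Their constants $b_{0i}$ solve $I_t[v^p]=0$, where $p=n_{3-i}-1$, so $t=b_{0i}(1+w)$ solves $I_t[v^pe^{-wv}]=0$. The function $x^{-p}e^xH_+(x)$ increases when $i=1$, and $x^{-p}e^xH_-(x)$ decreases when $i=2$. By (3.2), the multipliers
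$$\min\{c_{01},b_{01}(1+w_+)\}\quad\text{and}\quad\max\{c_{02},b_{02}(1+w_-)\}$$
satisfy the conditions of Theorem 3.2. Thus Theorems 2.2 and 3.2 of [13] hold without their side conditions (2.7) and (3.8).

**Remark 3.1.** For $k=i=2$ our multipliers are nondecreasing, whereas Theorem 3.7 of [13] is printed with nonincreasing ones. That statement needs correction. As $\sigma_1/\sigma_2\to0$, the risk for a bounded monotone multiplier $\varphi$ tends to the risk for the constant $\varphi(0+)$. So dominance forces $\varphi(0+)=c_{02}$.

### 3.2 Improvement over the improved estimators

Return to squared error loss. Apply (2.1) to samples $i,\dots,k$, with a zero $a$ of the corresponding $\beta$, and divide by $n_i$. Call the resulting estimator $\delta_i^*$.

**Theorem 3.4.** *Let $\delta$ be an estimator of $\mu_i$ with finite risk such that $\delta\le\delta_{0i}$ and $P_\theta(\delta<\delta_{0i})>0$ for all $\theta$. Then $\delta+\delta_i^*-\delta_{0i}$ has strictly smaller risk than $\delta$ at every $\theta$.*

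**Proof.** Expanding the squares, the change in risk is
$$\mathcal R(\theta,\delta_i^*)-\mathcal R(\theta,\delta_{0i})+2\sigma_i^{-2}E_\theta[(\delta-\delta_{0i})(\delta_i^*-\delta_{0i})].$$
The first difference is nonpositive by Theorem 2.5. The last term is negative because $\delta_i^*>\delta_{0i}$. ∎

**Example 3.2.** For $k=2$, Theorem 3.4 gives explicit improvements on the Stein type estimator of $\mu_2$ in [13, 16] and on the generalized Bayes estimator $\delta_{2B}$.

## 4 Application to special sampling schemes

The proofs use only that the minima and the $T_j$ are independent, that each minimum is a shifted exponential with scale a known multiple of $\sigma_j$, and that $T_j/\sigma_j$ is gamma with a positive integer shape. Suppose that $r\ge2$ ordered values $x_1<\dots<x_r$ are observed from a population. In each scheme below, $T/\sigma\sim Gamma(r-1,1)$, independently of $X$.

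| Scheme | $X$ | $T$ |
|---|---|---|
| Type-II censoring of $m$ units | $mx_1$ | $\sum_j(x_j-x_1)+(m-r)(x_r-x_1)$ |
| Progressive type-II censoring of $m$ units, with removals $R_j$ | $mx_1$ | $\sum_j(R_j+1)(x_j-x_1)$ |
| Upper records (put $m=1$) | $x_1$ | $x_r-x_1$ |

All the results therefore carry over. The sample size is replaced by $r$ in the gamma shapes and in (2.1)–(2.3), and by $m$ in the scaling of the minimum and of the location.

## 5 Conclusion

Under squared error loss, no equivariant improvement on the BAEE of $\mu_1$ is admissible. The estimator (2.1), with $a$ a zero of (2.3), dominates the BAEE, is minimax and is admissible in $\mathcal D$. For one population it is admissible among all estimators. For several populations it coincides with an estimator that is minimax and admissible among all estimators, as long as the other minima stay below any chosen level. Under bowl-shaped losses, every component has a generalized Bayes estimator that is at least as good as the BAEE.

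Some questions remain open. Above the chosen level, the estimator of Theorem 2.8 is defined by a convex minimization and not by a formula. We have not shown that the zero of $\beta$ is unique, and we do not claim that $\delta_1^*$ dominates $\delta_{1B}$. Explicit admissible minimax estimators of $\mu_i$ for $i\ge2$, or under other losses, are also not obtained here.
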